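\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Deviation inequalities of exact order for linear combinations of $k$-wise independent random variables with power-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $q>2$ and let $X_1,\dots,X_n$ be $k$-wise independent with $\PP\{|X_i|>u\}\leq 2(1+u)^{-q}$. We determine the largest possible deviation of $\sum a_iX_i$ from its mean at probability level $e^{-t^2/2}$, up to factors depending only on $q$, for every $k\geq2$, every coefficient vector $a$ and every $t\geq3$. The answer takes different forms for odd and even $k$. We also show that the deviation inequality known for independent variables, with its exact Gaussian term, holds for all $t$ once $k$ is even and at least $q\max\{1,\ln(|a|_2/|a|_q)\}$. The coefficient $q$ of the logarithm is best possible.
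\end{abstract}

\tableofcontents

\section{Introduction}

Fresen's 2022 paper \cite{Fr} concerns independent random variables such that, for some $q>2$ and all $u>0$,
\begin{equation}
\PP\{|X_i|>u\}\leq 2(1+u)^{-q}.\label{tail}
\end{equation}
Its main theorem says that $S=\sum_1^na_i(X_i-\E X_i)$ satisfies, for all $t>0$,
\begin{equation}
\PP\left\{|S|>C_q\left(t|a|_2+e^{t^2/(2q)}|a|_q\right)\right\}\leq Ce^{-t^2/2}.\label{fresen}
\end{equation}
This gains a factor $t^{2/q}$ over the moment form of the Fuk--Nagaev inequality \cite{FN}. The work of Rio \cite{Rio}, which covers martingales and weak moment assumptions, gives the more precise form
\begin{equation}
\PP\left\{|S|>t\sigma+C_qe^{t^2/(2q)}|a|_q\right\}\leq Ce^{-t^2/2},\qquad\sigma^2=\E S^2,\label{rio}
\end{equation}
with explicit constants. Mollenhauer and Fiedler \cite{MF} have extended its strong moment version to smooth Banach spaces. Neither term in (\ref{fresen}) can be reduced in order of magnitude, so we turn to the hypothesis of independence.

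A sequence is $k$-wise independent if any $k$ or fewer of its terms are independent. Such a sequence need not have any martingale structure, and its exponential moments do not factor. For bounded summands, upper bounds are given by Schmidt, Siegel and Srinivasan \cite{SSS} and Skorski \cite{Sk}. For sums of bits with equal coefficients, lower bounds are given in \cite{BGP,BS,DILV,PYY}. In particular, Bun and Steinke \cite{BS} showed that a Hoeffding-type bound at level $\delta$ requires $k$ of order $\ln(1/\delta)$. With power-type tails and general coefficients, dependence can act on the large values of the variables as well as on their signs, and further regimes appear. We prove two results.

\medskip

\noindent $i.$ Theorem \ref{order} gives matching upper and lower bounds for the worst-case quantiles of $|S|$ under (\ref{tail}) and $k$-wise independence. It covers all $k\geq2$, all $a$ and all $t\geq3$, with constants depending only on $q$. Inequality (\ref{fresen}) is the upper bound in the case $k\geq t^2/2$.

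\medskip

\noindent $ii.$ Theorem \ref{threshold} shows that (\ref{rio}), and hence (\ref{fresen}), holds for all $t$ when $k$ is even and $k\geq q\max\{1,\ln(|a|_2/|a|_q)\}$. Thus any even $k\geq\max\{q,(q/2-1)\ln n\}$ works for all $a$. If the coefficient of the logarithm is lowered, then (\ref{rio}) fails for every $a$ with $|a|_2/|a|_q$ large enough.

\medskip

Unlike Rio, we bound only the final sum, and we do not compute the universal constants.

The tools are collected in Section \ref{tools}, and several build on known ideas. Linear programming duality and Christoffel functions were applied to $k$-wise independent bits in \cite{BGP,PYY}, where the odd case of an extremal problem is also related to the even case by removing one variable. Elementary symmetric polynomials are used as in \cite{SSS}. Riesz products with an imaginary parameter go back to Salem and Zygmund \cite{SZ}. The division of $a$ into blocks is modelled on Montgomery-Smith's description of Rademacher sums \cite{MS}.

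\section{Main results}

Call $(X_i)_1^n$ \emph{$k$-admissible} if it is $k$-wise independent and satisfies (\ref{tail}). Let $Q_k(a,t)$ be the least $x$ such that every $k$-admissible sequence satisfies
\[
\PP\Big\{\Big|\sum_{i=1}^na_i(X_i-\E X_i)\Big|>x\Big\}\leq e^{-t^2/2}.
\]

\begin{theorem}\label{order}
Let $q>2$, $k\geq2$, $a\in\mathbb{R}^n\setminus\{0\}$, $t\geq3$ and $\delta=e^{-t^2/2}$. If $k\geq t^2/2$ then
\[
Q_k(a,t)\asymp t|a|_2+\delta^{-1/q}|a|_q.
\]
If $k<t^2/2$, set $m=\lfloor k/2\rfloor$, $r=\delta^{-1/k}$, $s=\delta^{-1/(2m)}$, $\rho=q(k-m)$ and
\[
A_l=\Big(\sum_{kr<i\leq ks^2,\ i\geq l}a_{[i]}^{q'}\Big)^{1/q'}\qquad(l=1,2,\dots).
\]
Then
\[
Q_k(a,t)\asymp\delta^{-1/q}|a|_q+N_1+N_2+N_3,
\]
where
\begin{gather*}
N_1=r^{1/q}\sum_{i\leq kr}a_{[i]},\qquad N_3=\sqrt{k}\,s\Big(\sum_{i>ks^2}a_{[i]}^2\Big)^{1/2},\\
N_2=k^{1/q}\delta^{-1/\rho}\times
\begin{cases}A_1&\text{if $k$ is even,}\\ \left(\sum_{l\geq1}A_l^\rho\right)^{1/\rho}&\text{if $k$ is odd.}\end{cases}
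\end{gather*}
The implied constants depend only on $q$.
\end{theorem}

For example, when $a=(1,\dots,1)$ and $k<t^2/2$ the formula reduces to
\[
Q_k(a,t)\asymp(n/\delta)^{1/q}+\min\left\{nr^{1/q},\ k^{1/q}n^{1/q'}\left(n^{k-2m}/\delta\right)^{1/\rho},\ \sqrt{kn}\,s\right\}.
\]
The sum over $l$ appears for odd $k$ because the extremal sequence then has separate exceptional events at different scales of the index, and their probabilities add.

\begin{theorem}\label{threshold}
Let $q>2$.

\noindent\emph{(a)} Let $B>0$ and let $(Z_i)_1^n$ be $k$-wise independent with $\sum_i\PP\{|Z_i|>u\}\leq(B/u)^q$ for all $u>0$. Put $\sigma^2=\sum_i\mathrm{Var}\,Z_i$. If $k$ is even and $k\geq q\max\{1,\ln(\sigma/B)\}$, then for all $t>0$,
\[
\PP\Big\{\Big|\sum_{i=1}^n(Z_i-\E Z_i)\Big|>t\sigma+CqBe^{t^2/(2q)}\Big\}\leq Ce^{-t^2/2}.
\]
In particular, (\ref{fresen}) and (\ref{rio}) hold for every $k$-admissible sequence if $k$ is even and $k\geq\max\{q,L\}$, where $L=q\ln(|a|_2/|a|_q)$.

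\noindent\emph{(b)} For each $\varepsilon\in(0,1)$ there are $\gamma,L_0>0$, depending only on $q$ and $\varepsilon$, with the following property. If $L\geq L_0$ and $k\leq(1-\varepsilon)L$, then there are $k$-wise independent symmetric signs $(\xi_i)_1^n$ such that, for $t=\sqrt{(2-\varepsilon)L}$,
\[
\PP\Big\{\sum_{i=1}^na_i\xi_i>t|a|_2+e^{\gamma L}e^{t^2/(2q)}|a|_q\Big\}\geq e^{\gamma L}e^{-t^2/2}.
\]
\end{theorem}

The requirement $k\geq q$ in (a) is also needed. Suppose that $2\lfloor k/2\rfloor<q$, and take $a=(1,n^{-1/2},\dots,n^{-1/2})$, so that $|a|_2/|a|_q\leq\sqrt2$. As $n\to\infty$, $N_3$ tends to $\sqrt k\,\delta^{-1/(2m)}$, which is not $O(t+\delta^{-1/q})$ as $t\to\infty$.

\medskip

\underline{Notation and conventions:} We write $q'=q/(q-1)$ and $|\cdot|_p$ for the $\ell_p$ norm. The sequence $(a_{[i]})$ lists the numbers $|a_i|$ in non-increasing order, followed by zeros, and $a_J$ is the restriction of $a$ to $J$. Intervals of indices contain integers only. The positive constants $C,c$ are absolute, $C_q,c_q$ depend only on $q$, and all may change from line to line. The relation $x\asymp y$ means $c_qy\leq x\leq C_qy$. Finally, $G$ is a standard Gaussian variable.

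\section{Sums of $k$-wise independent random variables}\label{tools}

\subsection{Bounded summands (orthogonal polynomials)}

Let $H_j$ be the monic Hermite polynomials, so that $H_{j+1}(y)=yH_j(y)-jH_{j-1}(y)$, $H_j'=jH_{j-1}$ and $\E H_j(G)^2=j!$. See \cite{Sz} for these and the other classical identities used below. Put $\mathcal{K}_m(x,y)=\sum_{j=0}^mH_j(x)H_j(y)/j!$.

We use the estimate of Levin and Lubinsky \cite[Theorem 1.1]{LL} for the Christoffel function of the weight $e^{-x^2/2}$. It says that for $l\geq1$ and $|x|\leq2\sqrt l$, the quantity $\mathcal{K}_{l-1}(x,x)$ is within absolute constant factors of
\[
\sqrt l\,e^{x^2/2}\max\left\{l^{-2/3},1-\frac{|x|}{2\sqrt l}\right\}^{1/2}.
\]
We need only the consequence $\mathcal{K}_m(2\sqrt m,2\sqrt m)\geq ce^{2m}$.

\begin{lemma}\label{hermite}
For each $m\geq1$ there is a polynomial $p$ of degree $m$ such that $\E p(G)^2\leq Ce^{-2m}$ and $p(2\sqrt m+v)\geq(1+v/(4\sqrt m))^m$ for all $v\geq0$.
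\end{lemma}

\begin{proof}
Let $x=2\sqrt m$ and $p(y)=\mathcal{K}_m(x,y)/\mathcal{K}_m(x,x)$. Then $\E p(G)^2=1/\mathcal{K}_m(x,x)\leq Ce^{-2m}$. By induction, the recurrence gives $H_{j+1}(y)\geq(y/2)H_j(y)>0$ for $y\geq x$ and $j\leq m$. Hence the zeros of $H_{m+1}$ lie in $(-x,x)$. By the Christoffel--Darboux formula
\[
m!\,(x-y)\mathcal{K}_m(x,y)=H_{m+1}(x)H_m(y)-H_m(x)H_{m+1}(y),
\]
$p$ has the sign of $H_m$ at these zeros, and that sign alternates. So $p$ has $m$ zeros $z_j$ in $(-x,x)$. Since $p(x)=1$, we get $p(x+v)=\prod_j(1+v/(x-z_j))\geq(1+v/(2x))^m$.
\end{proof}

\begin{proposition}\label{bounded}
Let $k=2m\geq2$ and let $(V_i)_1^n$ be centered and $k$-wise independent, with $|V_i|\leq M$ and $\sum\E V_i^2\leq\sigma^2$. For all $v\geq0$,
\[
\PP\Big\{\Big|\sum V_i\Big|>\sqrt{2k}\,\sigma+CkM+Cv(\sqrt k\,\sigma+kM)\Big\}\leq Ce^{-k}(1+v)^{-k}.
\]
\end{proposition}

\begin{proof}
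Rescale so that $\sigma+4\sqrt mM=1$. Let $T$ be $\sum V_i$ plus an independent centered Gaussian variable, chosen so that $\E T^2=1$. Take $p$ from Lemma \ref{hermite}. As $p^2$ has degree $k$, we may compute $\E p(T)^2$ as if the $V_i$ were independent.

For complex $|z|\leq1/M$ we have $|\E e^{zV_i}-1|\leq(e-2)\E V_i^2/M^2\leq e-2$, so $|\ln\E e^{zV_i}|\leq3\E V_i^2/M^2$. By Cauchy's estimate, the cumulants of $T$ satisfy $|\kappa_j|\leq3j!M^{j-2}$ for $j\geq3$. Define $c_l$ by $\sum_lc_lz^l=\exp(\sum_{j\geq3}\kappa_jz^j/j!)$. Comparing coefficients in $\E e^{zT}=\sum_lc_lz^l\E e^{zG}$ shows that $\E f(T)=\sum_lc_l\E f^{(l)}(G)$ for every polynomial $f$.

On polynomials of degree at most $m$, differentiation has norm $\sqrt m$ in Gaussian $L_2$. Leibniz's rule and Cauchy--Schwarz therefore give $|\E(p^2)^{(l)}(G)|\leq(2\sqrt m)^l\E p(G)^2$. Since $2\sqrt mM\leq1/2$,
\[
\E p(T)^2\leq Ce^{-k}\exp\Big(3\sum_{j\geq3}M^{j-2}(2\sqrt m)^j\Big)\leq Ce^{-k}\exp(48m^{3/2}M).
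\]
Define $x$ by $1+(x-2\sqrt m)/(4\sqrt m)=e^{24\sqrt mM}(1+v)$. On $[x,\infty)$ we have $p^2\geq\exp(48m^{3/2}M)(1+v)^k$. Hence
\[
\PP\Big\{\sum V_i\geq x\Big\}\leq2\PP\{T\geq x\}\leq Ce^{-k}(1+v)^{-k}.
\]
Now $x\leq2\sqrt m+CmM+Cv\sqrt m$, and our normalization gives $2\sqrt m=\sqrt{2k}\,\sigma+4kM$. The same argument applies to $(-V_i)$.
\end{proof}

\subsection{Unbounded summands (removal of the largest terms)}

For a $k$-wise independent sequence $(Z_i)_1^n$, write $\Theta=\sum_{j\leq k}Z_{[j]}$.

\begin{lemma}\label{top}
Let $(Z_i)_1^n$ be $k$-wise independent and integrable. For all $u>0$,
\begin{equation}
\PP\Big\{\sum_{j\geq k}Z_{[j]}>u\sum_i\E|Z_i|\Big\}\leq u^{-k}.\label{rest}
\end{equation}
If $\sum_i\PP\{|Z_i|>u\}\leq(B/u)^q$ for all $u>0$, and $0<\delta\leq e^{-k}$, then
\begin{equation}
\PP\{\Theta>(1+2q)B\delta^{-1/q}\}\leq2\delta.\label{theta}
\end{equation}
\end{lemma}

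\begin{proof}
Consider the sum of $|Z_{i_1}\cdots Z_{i_k}|$ over ordered $k$-tuples of distinct indices. Its mean is at most $(\sum\E|Z_i|)^k$. It is at least $(\sum_{j\geq k}Z_{[j]})^k$, because each of the $k$ nested sums omits at most $k-1$ terms. Markov's inequality gives (\ref{rest}).

For $j\leq k$, a union bound over sets of size $j$ gives $\PP\{Z_{[j]}>B\delta^{-1/(qj)}\}\leq\delta/j!$. Outside these events, $\Theta\leq B(\delta^{-1/q}+k\delta^{-1/(2q)})$. Finally, $k\leq\ln(1/\delta)\leq2q\delta^{-1/(2q)}$.
\end{proof}

The next lemma uses the tail bound $\PP\{|Y|>u\}\leq(4/u)^q$, which is weaker than (\ref{tail}). It implies that for all $y>0$,
\begin{equation}
\E|Y|\one_{\{|Y|>y\}}\leq C_qy^{1-q},\qquad\E Y^2\one_{\{|Y|>y\}}\leq C_qy^{2-q}.\label{trunc}
\end{equation}

\begin{lemma}\label{three}
Let $k\geq2$, $m=\lfloor k/2\rfloor$, and let $(Y_i)_1^n$ be $k$-wise independent with $\PP\{|Y_i|>u\}\leq(4/u)^q$ for all $u>0$. Put $Z_i=a_iY_i$ and $S=\sum(Z_i-\E Z_i)$. For all $u>0$,
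\begin{align}
\PP\{|S|>\Theta+C_qu^{1/q}|a|_1\}&\leq u^{-k},\label{e1}\\
\PP\{|S|>\Theta+C_q(ku^2)^{1/q}|a|_{q'}\}&\leq u^{-2m},\label{e2}\\
\PP\{|S|>\Theta+C_q\sqrt k\,u|a|_2\}&\leq u^{-2m}.\label{e3}
\end{align}
\end{lemma}

\begin{proof}
We may assume $u\geq1$ and $a_i>0$. Let $D_i$ be any function of $Y_i$ with $|D_i|\leq|Z_i|$. By (\ref{rest}),
\begin{equation}
\PP\Big\{\Big|\sum(D_i-\E D_i)\Big|>\Theta+2u\sum\E|D_i|\Big\}\leq u^{-k}.\label{L1}
\end{equation}
Let $\tau^2=\sum\E D_i^2$, and split $D_i$ according to whether $|D_i|>\tau/\sqrt k$. The large parts have total absolute mean at most $\sqrt k\,\tau$, and we apply (\ref{L1}) to them with $2u$ in place of $u$. To the centered small parts we apply Proposition \ref{bounded}, with $2m$ in place of $k$, $M=2\tau/\sqrt k$ and $1+v=Cu$. This gives
\begin{equation}
\PP\Big\{\Big|\sum(D_i-\E D_i)\Big|>\Theta+C\sqrt k\,u\tau\Big\}\leq u^{-2m}.\label{L2}
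\end{equation}
Taking $D_i=Z_i$ proves (\ref{e3}).

Next take $D_i=Z_i\one_{\{|Y_i|>y_i\}}$, so that $|S-\sum(D_i-\E D_i)|\leq2\langle a,y\rangle$. With $y_i=u^{1/q}$, (\ref{trunc}) and (\ref{L1}) give (\ref{e1}). With $y_i=(ku^2)^{1/q}(a_i/|a|_{q'})^{q'-1}$ we have
\[
\sum y_i^q=ku^2,\qquad\langle a,y\rangle=(ku^2)^{1/q}|a|_{q'},\qquad a_i=\frac{\langle a,y\rangle}{ku^2}\,y_i^{q-1}.
\]
Hence $\tau^2\leq C_q\sum a_i^2y_i^{2-q}=C_q\langle a,y\rangle^2/(ku^2)$, and (\ref{L2}) gives (\ref{e2}).
\end{proof}

\subsection{Construction of $k$-wise independent laws (duality)}

Let $\mu=\bigotimes\mu_i$ be a product probability measure with full support on a finite set. In the next two lemmas, $\E$ refers to $\mu$. Let $\mathcal{P}_k$ be the linear span of the real functions that depend on at most $k$ coordinates. If each $\phi_i$ is a centered function of the $i$th coordinate and $P$ depends only on the coordinates in $J$, then
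\begin{equation}
\E\Big[P\prod_{i=1}^n(1+\phi_i)\Big]=\E\Big[P\prod_{i\in J}(1+\phi_i)\Big].\label{degree}
\end{equation}

\begin{lemma}\label{dual}
Let $\Phi\geq0$ satisfy $\E[P\Phi]\leq1$ for every $P\in\mathcal{P}_k$ with $P\geq0$ and $\E P=1$. Then some $k$-wise independent law with marginals $\mu_i$ dominates the measure $\Phi\mu$.
\end{lemma}

\begin{proof}
The functional $P\mapsto\E[P(1-\Phi)]$ is positive on $\mathcal{P}_k$, which contains the constants. By M. Riesz's extension theorem, it is represented by a non-negative measure $\eta$. The measure $\Phi\mu+\eta$ agrees with $\mu$ on $\mathcal{P}_k$.
\end{proof}

\begin{lemma}\label{plant}
Let $k\geq2$, $m=\lfloor k/2\rfloor$ and $1\leq\lambda\leq R$. Let $\nu_i=(1+g_i)\mu_i$ be probability measures with $g_i\leq\lambda$ and $\sum\E g_i^2\leq kR^2$. Then some $k$-wise independent law with marginals $\mu_i$ dominates
\[
200^{-k}R^{-2m}\lambda^{2m-k}\bigotimes\nu_i.
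\]
\end{lemma}

\begin{proof}
Put $f_i=g_i/R$ and $v_i=\E f_i^2$, so that $|f_i|\leq1$ and $\sum v_i\leq k$. Fix $P$ as in Lemma \ref{dual}. By (\ref{degree}),
\[
F(z,w)=\E\Big[P\prod_i\big(1+zf_i-w(f_i^2-v_i)\big)\Big]
\]
is a real polynomial of degree at most $k$. For $u\in[-1/2,1/2]$ and $w\in[1/2,1]$,
\begin{align*}
|1+\ii uf_i-w(f_i^2-v_i)|^2&=(1+wv_i)^2-f_i^2\big(2w(1+wv_i)-w^2f_i^2-u^2\big)\\
&\leq(1+v_i)^2.
\end{align*}
Thus $|F(\ii u,w)|\leq e^k$ on this rectangle.

By Bernstein's growth lemma, a complex polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^k$ at any $z\in\mathbb{C}$. Applied in $w$, this gives $|F(\ii u,0)|\leq(7e)^k$. Applied next in $u$, it gives $|F(z,0)|\leq(35e)^k\leq100^k$ for $|z|\leq1$. Therefore $F(z,0)=\sum_{j\leq k}h_jz^j$ with $|h_j|\leq100^k$.

By Lemma \ref{dual}, it remains to show that $F(R,0)\leq200^kR^{2m}\lambda^{k-2m}$. For even $k$ this follows from $k+1\leq2^k$. For odd $k$, note that
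\[
F(-R/\lambda,0)=\E\Big[P\prod(1-g_i/\lambda)\Big]\geq0.
\]
As $R/\lambda\geq1$, this forces $h_k\leq k100^k\lambda/R$. Hence $F(R,0)\leq2k100^k\lambda R^{k-1}\leq200^k\lambda R^{k-1}$.
\end{proof}

From now on, $K=10^6$ and $\alpha=2^{1/q}-1$. If $\PP\{|\xi|>u\}\leq u^{-q}$ for all $u>0$, then $\alpha\xi$ satisfies (\ref{tail}), since $\min\{1,\alpha/u\}(1+u)\leq1+\alpha$.

\begin{proposition}\label{example}
Let $k\geq2$, $m=\lfloor k/2\rfloor$ and $a,y\in[0,\infty)^n$. Suppose that
\begin{equation}
R\geq K,\quad1\leq\lambda\leq R,\quad|y|_\infty^q\leq10\lambda,\quad\sum\max\{y_i^2,y_i^q\}\leq10kR^2,\label{profile}
\end{equation}
and that $\langle a,y\rangle\geq8K|a|_\infty>0$. Then there is a $k$-admissible sequence $X$, with the same law as $-X$, such that
\[
\PP\{|\langle a,X\rangle|>c_q\langle a,y\rangle\}\geq16R^{-2m}\lambda^{2m-k}.
\]
\end{proposition}

\begin{proof}
Put $w=y/K$, $z_i=\max\{1,w_i\}$ and $\theta_i=\min\{1,w_i\}$. Let $\mu_i$ give mass $z_i^{-q}/2$ to each of $\pm z_i$, and any remaining mass to $0$. Let $\nu_i=(1+g_i)\mu_i$ be the law of $\eta_iz_i+(1-\eta_i)\zeta_i$. Here $\eta_i$ is Bernoulli with mean $\theta_i$, $\zeta_i$ has law $\mu_i$, and all these variables are independent. Then
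\[
g_i\leq2z_i^q,\qquad\E g_i^2\leq2\theta_i^2z_i^q=2\max\{w_i^2,w_i^q\}.
\]
So Lemma \ref{plant} applies with $\max\{2,20\lambda/K\}\leq2\lambda$ in place of $\lambda$ and $20R/K$ in place of $R$. We obtain a $k$-wise independent vector $\xi$ with marginals $\mu_i$. Since $k\leq3m$ and $(K/20)^2\geq128\cdot200^3$, its law dominates $64R^{-2m}\lambda^{2m-k}\bigotimes\nu_i$.

The variable $\sum a_iz_i\eta_i$ has mean $\langle a,w\rangle$. Only indices with $w_i<1$ contribute to its variance, which is thus at most $|a|_\infty\langle a,w\rangle\leq\langle a,w\rangle^2/8$. By Chebyshev's inequality, it is at least $\langle a,w\rangle/2$ with probability at least $1/2$. Given $(\eta_i)$, the sum $\sum a_i(1-\eta_i)\zeta_i$ is symmetric. Hence
\[
\PP\{\langle a,\xi\rangle\geq\langle a,w\rangle/2\}\geq16R^{-2m}\lambda^{2m-k}.
\]
Let $X$ be $\alpha\xi$ multiplied by a single independent symmetric sign. This preserves $k$-wise independence, because each $\mu_i$ is symmetric.
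\end{proof}

We also record a standard change of measure estimate.

\begin{lemma}\label{tilt}
Let $(\xi_i)_1^n$ be independent symmetric signs, $|a|_2=1$ and $0<x\leq1/|a|_\infty$. Then
\[
\PP\{|\langle a,\xi\rangle-x|\leq2\}\geq\tfrac34\exp\left(-x^2/2-2x-x^3|a|_\infty/3\right).
\]
\end{lemma}

\begin{proof}
Under the density $\prod(1+xa_i\xi_i)$, the sum $\langle a,\xi\rangle$ has mean $x$ and variance at most $1$. So under this density the event has probability at least $3/4$. Since $1+y\leq\exp(y-y^2/2+y^3/3)$, the density is at most $\exp(x^2/2+2x+x^3|a|_\infty/3)$ on the event.
\end{proof}

\section{Proof of Theorem \ref{order}}

We may assume $a_1\geq\dots\geq a_n>0$. Write $Q=Q_k(a,t)$. When $k<t^2/2$, so that $r>e$, divide $\{1,\dots,n\}$ into
\[
I_1=\{i\leq kr\},\qquad I_2=\{kr<i\leq ks^2\},\qquad I_3=\{i>ks^2\}.
\]
For $j\geq0$, put
\[
n_j=2^{jk}\lfloor kr\rfloor,\quad J_j=I_2\cap(n_j,n_{j+1}],\quad b_j=|a_{J_j}|_{q'},\quad\beta_j=n_jb_j^\rho,
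\]
and let $\beta=\sum\beta_j$. Note that $k\leq\rho\leq qk$. For even $k$ we have $N_2=(kr^2)^{1/q}|a_{I_2}|_{q'}$. For odd $k$ we have
\begin{equation}
N_2\asymp k^{1/q}(\beta/\delta)^{1/\rho}.\label{blocks}
\end{equation}
Indeed, $A_l\geq b_j$ for $n_j/2<l\leq n_j$, so $\sum A_l^\rho\geq\beta/2$. In the other direction, Minkowski's inequality gives
\[
\Big(\sum_lA_l^\rho\Big)^{1/\rho}\leq\Big(\sum_jn_{j+1}\Big(\sum_{d\geq0}b_{j+d}\Big)^\rho\Big)^{1/\rho}\leq\sum_{d\geq0}2^{(1-d)k/\rho}\beta^{1/\rho}\leq C_q\beta^{1/\rho}.
\]

\subsection{The upper bound}

Let $X$ be $k$-admissible and $Z_i=a_iX_i$. If $k\leq t^2/2$, then (\ref{theta}) with $\delta/20$ in place of $\delta$ gives
\begin{equation}
\PP\{\Theta>C_q\delta^{-1/q}|a|_q\}\leq\delta/10.\label{theta2}
\end{equation}
To prove the first assertion of the theorem, replace $k$ by $2\lfloor t^2/4\rfloor$, and combine (\ref{theta2}) with (\ref{e3}) for $u=4e^2$.

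Now let $k<t^2/2$. The value of $\Theta$ for a subsequence is at most its value for the whole sequence. Apply (\ref{e1}) on $I_1$ with $u=4r$, and (\ref{e3}) on $I_3$ with $u=4s$. Each fails with probability at most $\delta/16$. For even $k$, applying (\ref{e2}) on $I_2$ with $u=4r$ finishes the proof. It remains to treat $I_2$ when $k=2m+1$. Put $N=N_1+N_2$.

\medskip

\noindent\underline{Step 1: truncation.} Since $A_l=A_1$ for $l\leq n_0+1$, we have
\[
N_2\geq k^{1/q}(r/\delta)^{1/\rho}A_1=(kr^2)^{1/q}A_1.
\]
Let $i\in I_2$. If $i\leq2n_0$, use $a_i\leq r^{-1/q}N_1/n_0$. If $i>2n_0$, use $a_i\leq(i/2)^{-1/q'}A_1$. In both cases $a_i\leq2N(n_0r)^{-1/q}i^{-1/q'}$, and so
\[
|a_{J_j}|_q^q\leq C_qN^q(n_0r)^{-1}n_j^{2-q}.
\]
Let $M_j=N/(k(1+j)^2)$, and put $D_i=Z_i\one_{\{|Z_i|>M_j\}}$ for $i\in J_j$. By (\ref{trunc}),
\begin{align*}
r\sum_{i\in I_2}\E|D_i|&\leq C_qr\sum_j|a_{J_j}|_q^qM_j^{1-q}\\
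&\leq C_qN(k/n_0)^{q-1}\sum_j2^{-jk(q-2)}(1+j)^{2q-2}\leq C_qN.
\end{align*}
By (\ref{L1}) with $u=4r$, we get $|\sum_{I_2}(D_i-\E D_i)|\leq\Theta+C_qN$ outside an event of probability at most $\delta/16$.

Define $Y_i$ by $a_iY_i=Z_i-D_i-\E(Z_i-D_i)$, and put $S_j=\sum_{i\in J_j}a_iY_i$. Then $|a_iY_i|\leq2M_j$ on $J_j$. Also $|Y_i|\leq|X_i|+2$, so $\PP\{|Y_i|>u\}\leq(4/u)^q$. We must bound $\sum_jS_j$.

\medskip

\noindent\underline{Step 2: reduction to two blocks.} Let $x\geq4N$ and $x_d=x/(1+d)^2$. Suppose that $|\sum_jS_j|>3x$, and choose $j_0$ to maximize $|S_j|$. As $\sum_{d\in\mathbb{Z}}(1+|d|)^{-2}<3$, some $j_1$ satisfies $|S_{j_0}|\geq|S_{j_1}|>x_{|j_1-j_0|}$. Thus one of the events
\[
E_{j,d}=\{|S_j|>x_d,\ |S_{j+d}|>x_d\}\qquad(j,d\geq0)
\]
occurs. We need only consider non-empty blocks.

\medskip

\noindent\underline{Step 3: the estimate for two blocks.} Given any one $X_i$, the other variables are $2m$-wise independent with unchanged marginals. Apply (\ref{e2}) conditionally on $J_{j+d}\setminus\{i\}$, with $2m$ in place of $k$. The omitted term and the $2m$ largest terms contribute at most $2kM_{j+d}\leq x_d/2$. So, almost surely,
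\[
\PP\{|S_{j+d}|>x_d\mid X_i\}\leq\left(C_qk^{1/q}b_{j+d}/x_d\right)^{qm}.
\]
With $y=x_d/(2|a_{J_j}|_1)$, we also have the pointwise bound
\[
\one_{\{|S_j|>x_d\}}\leq\frac2{x_d}\sum_{i\in J_j}a_i|Y_i|\one_{\{|Y_i|>y\}}.
\]
By (\ref{trunc}) and H\"older's inequality, the right side has mean at most $C_qy^{-q}\leq C_q2^kn_jb_j^q/x_d^q$. Multiply the pointwise bound by $\one_{\{|S_{j+d}|>x_d\}}$ and take expectations, conditioning on $X_i$ in the $i$th term. Since $\rho=q(m+1)$, this gives
\[
\PP(E_{j,d})\leq\left(C_qk^{1/q}/x_d\right)^\rho n_jb_j^qb_{j+d}^{qm}.
\]
Moreover,
\[
n_jb_j^qb_{j+d}^{qm}=\beta_j^{1/(m+1)}\left(2^{-dk}\beta_{j+d}\right)^{m/(m+1)}\leq2^{-d\rho/(2q)}(\beta_j+\beta_{j+d}).
\]
Summing over $j$ and $d$,
\[
\PP\Big\{\Big|\sum_jS_j\Big|>3x\Big\}\leq2\beta\Big(\frac{C_qk^{1/q}}x\sum_{d\geq0}(1+d)^22^{-d/(2q)}\Big)^\rho.
\]
By (\ref{blocks}), this is at most $\delta/2$ for $x=C_qN$ with $C_q$ large enough. All the exceptional probabilities add up to less than $\delta$, which proves the upper bound.

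\subsection{The lower bound}

For independent symmetric variables $T_j$, L\'evy's inequality gives $\PP\{|\sum T_j|>x\}\geq\frac12\PP\{\max|T_j|>x\}$. As $\delta\leq e^{-9/2}$, it follows that
\begin{equation}
\sum_j\PP\{|T_j|>x\}\geq4\delta\ \Longrightarrow\ \PP\Big\{\Big|\sum_jT_j\Big|>x\Big\}\geq\frac{1-e^{-4\delta}}2>\delta.\label{levy}
\end{equation}

\noindent\underline{Step 1: independent variables.} We claim that for every $k$,
\begin{equation}
Q\geq c_q\left(t|a|_2+\delta^{-1/q}|a|_q\right).\label{indep}
\end{equation}
Take $X_i=\alpha\xi_i$, with $\xi_i$ independent and symmetric. If $\PP\{|\xi_i|>u\}=\min\{1,u^{-q}\}$, then (\ref{levy}) gives $Q\geq\alpha(4\delta)^{-1/q}|a|_q$.

For the other term, normalize $|a|_2=1$. If $t|a|_\infty>1$, then $t\leq t^2|a|_q\leq2q\delta^{-1/q}|a|_q$ and we are done. Otherwise let the $\xi_i$ be signs. For $t\leq8$, the Paley--Zygmund inequality gives $\PP\{|\langle a,\xi\rangle|\geq1/2\}\geq3/16>\delta$. For $t>8$, Lemma \ref{tilt} with $x=t/2$ gives $\PP\{\langle a,\xi\rangle\geq t/4\}\geq\frac34e^{-t^2/6-t}>\delta$. This proves (\ref{indep}), and settles the case $k\geq t^2/2$.

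Let $k<t^2/2$, and suppose first that $r\leq2K$. Then $s\leq r^{3/2}\leq C$ and $(ks^2/\delta)^{1/\rho}\leq C$. Also $A_l\leq(ks^2)^{1/2-1/q}|a|_2$, and $A_l=0$ for $l>ks^2$. Hence $N_1+N_2+N_3\leq C\sqrt k\,|a|_2$, and (\ref{indep}) suffices.

So assume $r>2K$. If $(y,\lambda,R)$ satisfies (\ref{profile}) and $R^{2m}\lambda^{k-2m}\leq1/\delta$, then
\begin{equation}
Q\geq c_q\langle a,y\rangle.\label{test}
\end{equation}
This follows from Proposition \ref{example} when $\langle a,y\rangle\geq8K|a|_\infty$, and from (\ref{indep}) otherwise.

\medskip

\noindent\underline{Step 2: the terms $N_1$ and $N_3$.} Taking $y=r^{1/q}\one_{I_1}$ and $\lambda=R=r$ in (\ref{test}) gives $Q\geq c_qN_1$.

If $I_3$ is non-empty, take $\lambda=1$ and $R=s$. The vector $y=ks^2a_{I_3}/N_3$ has $|y|_2^2=ks^2$ and $\langle a,y\rangle=N_3$, and it satisfies (\ref{profile}) if $|y|_\infty\leq1$. If $|y|_\infty>1$, then $a_i>N_3/(ks^2)$ for all $i\leq ks^2$. In that case we use $y=\one_{I_1\cup I_2}$, for which $\langle a,y\rangle\geq N_3/2$. Either way, $Q\geq c_qN_3$.

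\medskip

\noindent\underline{Step 3: test vectors for $I_2$.} Let $J$ be a non-empty set of indices, all greater than an integer $h\geq2$. Put $J'=(h/2,h]\cup J$, and suppose that $|J'|\leq4kR^2$. On $J'$ define
\[
a_i'=\min\{a_i,a_h\},\qquad y_i=(kR^2)^{1/q}(a_i'/|a'|_{q'})^{q'-1},
\]
and set $y_i=0$ elsewhere. We have $\sum y_i^q=kR^2$, $|a'|_{q'}^{q'}\geq(h/2)a_h^{q'}$ and $\max\{y_i^2,y_i^q\}\leq1+y_i^q$. Therefore
\begin{equation}
\langle a,y\rangle\geq(kR^2)^{1/q}|a_J|_{q'},\quad|y|_\infty^q\leq\frac{2kR^2}h,\quad\sum\max\{y_i^2,y_i^q\}\leq5kR^2.\label{flat}
\end{equation}
For even $k$, take $J=I_2$, $h=n_0\geq kr/2$ and $\lambda=R=r$. Then (\ref{test}) gives $Q\geq c_qN_2$, and the even case is complete.

\medskip

\noindent\underline{Step 4: the term $N_2$ for odd $k$.} We may assume $\beta>0$. The indices $j$ with $\beta_j\geq2^{-j-2}\beta$ carry at least half of $\beta$. Among them, choose a set $\mathcal{J}$, all of one parity, with $\sum_{j\in\mathcal{J}}\beta_j\geq\beta/4$. The sets $J_j'=(n_j/2,n_j]\cup J_j$, $j\in\mathcal{J}$, are then disjoint. For $j\in\mathcal{J}$, put
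\[
\delta_j=\frac{\delta\beta_j}\beta,\qquad R_j=\left(\frac{n_j}{k\delta_j}\right)^{1/(k+1)},\qquad\lambda_j=\min\left\{R_j,\frac{kR_j^2}{n_j}\right\}.
\]
We have $2^{-j-2}\delta\leq\delta_j\leq\delta$ and $2^{jk}kr/2\leq n_j\leq ks^2$, and also $|J_j'|\leq\min\{2^kn_j,ks^2\}$. These bounds give $R_j\geq r/2\geq K$, as well as
\begin{gather*}
\left(\frac{kR_j^2}{n_j}\right)^{m+1}=\frac{(k/n_j)^m}{\delta_j}\geq1,\qquad\left(\frac{kR_j}{n_j}\right)^{k+1}=\frac{(k/n_j)^k}{\delta_j}\leq2^{k+2},\\
\left(\frac{|J_j'|}k\right)^{m+1}\leq\frac{2^kn_j}{k\delta}\leq2^kR_j^{2(m+1)}.
\end{gather*}
These three estimates imply, in order, that $\lambda_j\geq1$, that $2kR_j^2/n_j\leq10\lambda_j$, and that $|J_j'|\leq4kR_j^2$. So (\ref{flat}), with $h=n_j$, provides a vector $y^{(j)}$ supported on $J_j'$ such that $(y^{(j)},\lambda_j,R_j)$ satisfies (\ref{profile}) and
\[
\langle a,y^{(j)}\rangle\geq(kR_j^2)^{1/q}b_j=k^{1/q}\left(\frac\beta{k\delta}\right)^{1/\rho}=:x.
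\]
By (\ref{blocks}), $x\asymp N_2$. If $x<8K|a|_\infty$, then (\ref{indep}) suffices.

Otherwise, note that $R_j^{2m}\lambda_j\leq1/\delta_j$. Proposition \ref{example} gives a symmetric $k$-admissible sequence on each $J_j'$ whose weighted sum $T_j$ satisfies $\PP\{|T_j|>c_qx\}\geq16\delta_j$. Take these sequences to be independent of each other, and set all remaining coordinates equal to $0$. The resulting sequence is $k$-admissible. Since $\sum_{j\in\mathcal{J}}16\delta_j\geq4\delta$, (\ref{levy}) gives $Q\geq c_qN_2$. This completes the proof of Theorem \ref{order}.

\section{Proof of Theorem \ref{threshold}}

\noindent\underline{Part (a).} We may assume $t\geq2$. Put $\delta=e^{-t^2/2}$, $V_i=\max\{-B,\min\{Z_i,B\}\}$ and $W_i=Z_i-V_i$. Then
\[
\sum\E|W_i|\leq\int_B^\infty(B/u)^q\,du\leq B,\qquad\PP\{\max|W_i|>B\delta^{-1/q}\}\leq\delta.
\]
Apply (\ref{rest}) with $\lceil q\rceil$ in place of $k$ and $u=\delta^{-1/q}$. Outside an event of probability at most $2\delta$, we get
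\[
\Big|\sum(W_i-\E W_i)\Big|\leq(q+2)B\delta^{-1/q}.
\]

Truncation is $1$-Lipschitz, so $\sum\mathrm{Var}\,V_i\leq\sigma^2$. We apply Proposition \ref{bounded} to $(V_i-\E V_i)$ with $M=2B$, and use $t^2\leq2q\delta^{-1/q}$. If $t^2\leq2k$, take $2\lfloor t^2/4\rfloor$ in place of $k$, and $v=0$. The deviation is then at most $t\sigma+CqB\delta^{-1/q}$, outside an event of probability at most $C\delta$.

If $t^2>2k$, put $w=t^2/2-k$ and $v=e^{w/k}-1$, so that $e^{-k}(1+v)^{-k}=\delta$. Again $\sqrt{2k}\,\sigma+CkB\leq t\sigma+CqB\delta^{-1/q}$. The hypothesis says that $\sigma\leq Be^{k/q}$ and $k\geq q$. Since $k(e^{w/k}-1)$ decreases in $k$, the remaining term satisfies
\[
v(\sqrt k\,\sigma+2kB)\leq3Be^{k/q}k(e^{w/k}-1)\leq3qBe^{(k+w)/q}=3qB\delta^{-1/q}.
\]
This proves the inequality.

For $Z_i=a_iX_i$ under (\ref{tail}), choose $C_q\geq2$ such that $\sigma\leq C_q|a|_2$, and take $B=C_q|a|_q$ with the same constant. Then $q\ln(\sigma/B)\leq L$, and (\ref{rio}) and (\ref{fresen}) follow.

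\medskip

\noindent\underline{Part (b).} Normalize $|a|_2=1$, so that $|a|_\infty\leq|a|_q=e^{-L/q}$. Let $\mu$ be the uniform measure on $\{-1,1\}^n$, with expectation $\E$, and put $S=\langle a,\xi\rangle$. Fix a smooth function $\phi_0$ with $\one_{[-2,2]}\leq\phi_0\leq\one_{[-3,3]}$, and put $\phi(y)=\phi_0(y-t-4)$. We shall bound $\E[P\phi(S)]$ for $P\in\mathcal{P}_k$ with $P\geq0$ and $\E P=1$.

For real $z$, define
\[
U(z)=e^{-z^2/2}\,\E\Big[P\prod_j(1+\ii za_j\xi_j)\Big].
\]
For real $y$ we have $|e^{-y^2/2}(1+\ii y)|\leq1$ and $|e^{\ii y}-e^{-y^2/2}(1+\ii y)|\leq C|y|^3$. Comparing the products factor by factor, and using $\sum|a_j|^3\leq|a|_\infty$, we obtain
\begin{equation}
|U(z)|\leq1,\qquad|U(z)-\E[Pe^{\ii zS}]|\leq C|z|^3e^{-L/q}.\label{fourier}
\end{equation}

Let $\psi_j$ be the orthonormal Hermite functions in $L_2(\mathbb{R})$, which satisfy $-\psi_j''+z^2\psi_j=(2j+1)\psi_j$. By (\ref{degree}), $U$ is $e^{-z^2/2}$ times a polynomial of degree at most $k$. So $U$ lies in the complex span of $\psi_0,\dots,\psi_k$, and $\int z^2|U|^2\leq(2k+1)\int|U|^2$. At least half of $\int|U|^2$ therefore comes from $z^2\leq4k+2$, and (\ref{fourier}) gives $\|U\|_2^2\leq C\sqrt k$.

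This span is invariant under the Fourier transform. Hence $U(z)=\int f(y)e^{\ii zy}\,dy$ for some $f$ in the span, with $\|f\|_2^2\leq C\sqrt k$. For $\theta>0$, Mehler's formula reads
\[
\sum_{j\geq0}e^{-2\theta j}\psi_j(y)^2=\frac{e^{-y^2\tanh\theta}}{\sqrt{\pi(1-e^{-4\theta})}}.
\]
Choose $\theta=\theta(\varepsilon)$ so small that $\omega=(2-\varepsilon)\tanh\theta-2(1-\varepsilon)\theta$ is positive. For $y\geq t$, Cauchy--Schwarz gives, with $C_\varepsilon$ depending only on $\varepsilon$,
\[
|f(y)|^2\leq C\sqrt k\sum_{j\leq k}\psi_j(y)^2\leq C_\varepsilon\sqrt k\,e^{2\theta k-t^2\tanh\theta}\leq C_\varepsilon\sqrt L\,e^{-\omega L}.
\]

Write $\phi(y)=\int\widehat\phi(z)e^{\ii zy}\,dz$. Then $\int\widehat\phi\,U=\int\phi f$, and $|\widehat\phi|=|\widehat{\phi_0}|$ decays rapidly. As $\phi$ is supported in $[t+1,t+7]$, (\ref{fourier}) yields
\[
\E[P\phi(S)]\leq\Big|\int\phi f\Big|+Ce^{-L/q}\leq e^{-2\gamma L}
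\]
for large $L$, where $\gamma=\min\{\omega/5,\varepsilon/(3q)\}$.

By Lemma \ref{dual}, some $k$-wise independent law with uniform marginals dominates $e^{2\gamma L}\phi(S)\mu$. Apply Lemma \ref{tilt} with $x=t+4$, noting that $t\leq\sqrt{2L}$ and that $x^3|a|_\infty\leq1$ for large $L$. Under the new law,
\[
\PP\{S\geq t+2\}\geq e^{2\gamma L}e^{-t^2/2-Ct}\geq e^{\gamma L}e^{-t^2/2}
\]
once $L\geq L_0$. Finally, $e^{\gamma L}e^{t^2/(2q)}|a|_q=e^{\gamma L-\varepsilon L/(2q)}\leq1$, and (b) follows.

\begin{thebibliography}{99}

\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich and R. Peled, On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem{BS} M. Bun and T. Steinke, Weighted polynomial approximations: limits for learning and pseudorandomness. arXiv:1412.2457.

\bibitem{DILV} H. Derksen, P. Ivanov, C. H. Lee and E. Viola, Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143.

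\bibitem{Fr} D. J. Fresen, Moment free deviation inequalities for linear combinations of independent random variables with power-type tails. arXiv preprint, July 2022.

\bibitem{FN} D. Kh. Fuk and S. V. Nagaev, Probability inequalities for sums of independent random variables. Theory Probab. Appl. 16 (1971), 643--660.

\bibitem{LL} A. L. Levin and D. S. Lubinsky, Christoffel functions, orthogonal polynomials, and Nevai's conjecture for Freud weights. Constr. Approx. 8 (1992), 463--535.

\bibitem{MF} M. Mollenhauer and C. Fiedler, Fuk--Nagaev inequality in smooth Banach spaces: optimum bounds for distributions of heavy-tailed martingales. arXiv:2512.10012.

\bibitem{MS} S. J. Montgomery-Smith, The distribution of Rademacher sums. Proc. Amer. Math. Soc. 109 (1990), 517--522.

\bibitem{PYY} R. Peled, A. Yadin and A. Yehudayoff, The maximal probability that $k$-wise independent bits are all 1. Random Structures Algorithms 38 (2011), 502--525.

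\bibitem{Rio} E. Rio, About the constants in the Fuk--Nagaev inequalities. Electron. Commun. Probab. 22 (2017), 1--12.

\bibitem{SZ} R. Salem and A. Zygmund, On lacunary trigonometric series. Proc. Nat. Acad. Sci. U.S.A. 33 (1947), 333--338.

\bibitem{SSS} J. P. Schmidt, A. Siegel and A. Srinivasan, Chernoff--Hoeffding bounds for applications with limited independence. SIAM J. Discrete Math. 8 (1995), 223--250.

\bibitem{Sk} M. Skorski, Tight Chernoff-like bounds under limited independence. arXiv:2209.01587.

\bibitem{Sz} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed. Amer. Math. Soc., 1975.

\end{thebibliography}

\end{document}
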